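# Convex Composition Optimization Is as Easy as Finite-Sum Optimization When Mini-Batches Are Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly constrained composition optimization with $m$ inner maps and $n$ outer functions. We assume that the objective stays convex when the data are reweighted, and that the outer functions have four bounded derivatives. Neither layer needs to be convex or monotone. With $N=m+n$, we obtain query complexity $\tilde O((N+\sqrt{N\kappa})\log(1/\epsilon))$ for strongly convex problems and $\tilde O(N+\sqrt{NLD^2/\epsilon})$ for general convex problems. Both bounds match the lower bounds for ordinary convex finite sums up to logarithmic factors. The main tool is a dimension-free inequality: a mini-batch of size $\tilde O(\kappa)$ estimates a gradient difference well enough for optimization, although a bound through the Euclidean norm of the error requires size $\kappa^2$.

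## 1 Introduction

Yu and Huang [1] considered a constrained finite-sum version of the composition problem of [2]:

$$\min_{x\in\mathbb X,\ \omega}\ F(x)+R(\omega)\quad\text{s.t.}\quad Ax+B\omega=0,\qquad F(x)=\frac1n\sum_{i=1}^n f_i\Big(\frac1m\sum_{j=1}^m g_j(x)\Big).\tag{1}$$

Here $g_j:\mathbb R^q\to\mathbb R^r$ and $f_i:\mathbb R^r\to\mathbb R$. A *query* returns the value or the derivative of one $f_i$ or one $g_j$ at one point. We write $N=m+n$.

The central question is whether the inner average makes (1) more expensive than an ordinary finite sum. For condition number $\kappa$, Lian, Wang and Liu [3] asked whether the SVRG complexity $O((N+\kappa)\log(1/\epsilon))$ can be reached. The stronger target is the accelerated complexity $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ of [10].

Both finite-sum bounds rely on convex summands, that is, on an objective that is convex under every weighting of the data. We carry this hypothesis over to compositions. For a mini-batch $S=((i_1,j_1),\dots,(i_b,j_b))$, let

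$$F_S(x)=\frac1b\sum_{k=1}^b f_{i_k}\Big(\frac1b\sum_{l=1}^b g_{j_l}(x)\Big).$$

We call the problem *mini-batch convex* if every $F_S$ is convex on $\mathbb X$. For this class, with sufficiently smooth outer functions, we reach the accelerated target up to logarithmic factors.

### 1.1 Motivating Examples

The first example is the mean-variance objective $\mathbf E h_j(x)+c\,\mathbf{Var}\,h_j(x)$, where $c>0$. It corresponds to $g_j=(h_j,h_j^2)$ and the nonconvex outer function $f(y)=y_1+c(y_2-y_1^2)$. It is mini-batch convex for affine losses. The same holds for convex losses with values in $[0,1/(2c)]$, because on that box the objective is convex and nondecreasing in the vector of losses, whatever the weights.

The second example is Bellman residual minimization with linear features. The inner maps are affine and the outer functions are convex quadratics. These two examples cover both experiments in [1].

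Further examples are the entropic risk $\log\mathbf E e^{h_j(x)}$ and the self-normalized risk $\mathbf E[c_jh_j(x)]/\mathbf E[c_j]$, with convex $h_j$ and $c_j>0$. Sums of such objectives also belong to the class. Our algorithm does not need to know why the objective is convex.

### 1.2 Related Works

For strongly convex problems, and omitting the factor $\log(1/\epsilon)$, the complexity $N+\kappa^3$ was obtained in [3, 4]. Xu and Xu [6] improved it to $N+\kappa^{2.5}$. For $n=1$, Zhang and Xiao [7] obtained $N+\sqrt N\kappa$. Applying standard proximal acceleration [8, 9] to the last bound gives $\tilde O(N+N^{3/4}\sqrt\kappa)$, the best bound we know without structural assumptions on the layers. This is also the rate for a convex sum of nonconvex functions [11], where it is optimal for linear-span methods under mean-square smoothness [12].

For smooth convex problems, the rate in [1] corresponds to $\tilde O(N/\epsilon)$ queries. Later bounds include $\tilde O(N+\epsilon^{-3})$ in [5] and $\tilde O(N+\epsilon^{-2.5})$ in [6]. The linear rate in [1] uses the condition $\|g_j(x)-g_j(y)\|\le L_G\|x-y\|^2$. As written, this forces $g_j$ to be constant, so we use a Lipschitz condition on the Jacobian instead.

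Another line of work uses an explicit saddle-point form [14, 15, 16]. It requires convex outer functions together with affine inner maps or monotonicity. In the affine case, with a tractable conjugate, [14] already gives accelerated rates. Convexity of the sampled composite objective was assumed in [17] for a different purpose, the study of stability and generalization.

Our algorithm combines known devices: the control variate of SVRG [18], nested reference points [19], accelerated proximal point steps [8, 9], and a recursion resembling recursive preconditioning [20]. Its streaming version follows the outline of [21]. The analysis uses the Hoeffding decomposition [22], Lindeberg's replacement method, and replace-one arguments as in [23]. The new ingredient is Theorem 1.

### 1.3 Contribution

We give a compositional recursive proximal point method, com-RPP, with the following guarantees.

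- For strongly convex problems it uses $\tilde O((N+\sqrt{N\kappa})\log(1/\epsilon))$ queries. For our class this answers the question of [3] up to logarithms, and adds acceleration.
- For general convex problems it uses $\tilde O(N+\sqrt{NLD^2/\epsilon})$ queries. No randomized algorithm improves either bound by more than logarithmic factors in the worst case.
- A version without full passes uses $\tilde O(\kappa)\log(1/\epsilon)+O(\sigma_*^2/(\mu\epsilon))$ queries, where $\sigma_*$ measures the gradient noise at the optimum.

Our assumptions are stronger than those of [3–7] in two respects. We require convexity of all mini-batches, and our constant $L$ involves third and fourth derivatives of the $f_i$ and the spread of the $g_j$. Section 3 shows that Theorem 1 fails without mini-batch convexity or without the fourth derivative.

### 1.4 Notation

Norms are Euclidean or operator norms, $\log$ has base two, and $C$ denotes universal constants. The Jacobian of $g_j$ is $\partial g_j$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz on $\mathbb X$. For differentiable $\phi$, convex or not,

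$$\mathcal D_\phi(v,u)=\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle .$$

The *gap* of a function $P$ is $Q=P-\min P$. A random mini-batch consists of independent uniform pairs $\xi_k=(i_k,j_k)$.

## 2 Algorithm

Let $\psi_0(x)=\min\{R(\omega):Ax+B\omega=0\}$ for $x\in\mathbb X$, and $\psi_0=+\infty$ elsewhere. Then (1) is the minimization of $P_0=F+\psi_0$. We access $\psi_0$ through problems of the form

$$\min_{x\in\mathbb X,\ \omega}\ \tfrac\beta2\|x-c\|^2+R(\omega)\quad\text{s.t.}\quad Ax+B\omega=0.\tag{2}$$

Problem (2) involves no queries and can be handed to a deterministic solver such as batch ADMM. We treat it as solved exactly, so all iterates are feasible. The number of instances of (2) is at most a constant times our query bounds.

One evaluation of $\nabla F_S$ costs $3|S|$ queries, and one evaluation of $\nabla F$ costs $2m+n$.

### 2.1 The Recursive Proximal Point Procedure

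Algorithm 1 receives a point $y$, a vector $v$, a convex function $\psi$ and a number $\lambda>0$. Its *target* is

$$P(x)=F(x)+\langle v-\nabla F(y),x\rangle+\psi(x),\tag{3}$$

which must be $\lambda$-strongly convex. Thus the error of $v$ as an estimate of $\nabla F(y)$ becomes a fixed linear term of the subproblem.

Set $\alpha=2^{-9}$, $T=2^{16}$, $\theta=\alpha^3$ and $\tau=\alpha^8$. These constants are not optimized. Let $b(\lambda)$ be the smallest batch size allowed by Theorem 1 for this $\tau$.

> **Algorithm 1:** $\mathrm{RPP}(y,v,\psi,\lambda)$
>
> 1. If $\lambda\ge L/\theta$, return $\arg\min_x\ \langle v,x\rangle+\psi(x)+\frac L2\|x-y\|^2$.
> 2. Set $x_{-1}=x_0=y$ and $\Lambda=\lambda/(2\alpha^2)$.
> 3. For $t=0,\dots,T-1$:
>    - $c_t=x_t+(1-\alpha)^2(x_t-x_{t-1})$;
>    - draw a fresh mini-batch $S$ of size $b(\lambda)$ and set $v_t=v+\nabla F_S(x_t)-\nabla F_S(y)$;
>    - $x_{t+1}=\mathrm{RPP}\big(x_t,\,v_t,\,\psi+\frac\Lambda2\|\cdot-c_t\|^2,\,\Lambda\big)$.
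> 4. Return $x_T$.

Each level multiplies the number of calls by $2^{16}$ and the strong convexity by $2^{17}$. The costs of the levels are therefore bounded by a geometric series.

### 2.2 Strongly Convex and General Convex Functions

> **Algorithm 2:** com-RPP, for a $\mu$-strongly convex function $F+\psi$
>
> 1. Set $\Lambda=\max\{2\mu,\ L(\log N)^8/N\}$, $\alpha_0=\sqrt{\mu/(2\Lambda)}$ and $x_{-1}=x_0$. Let $r_0$ be the least integer with $\theta^{r_0}\le\alpha_0^2/24$.
> 2. For $t=0,1,\dots$:
>    - set $c_t=x_t+(1-\alpha_0)^2(x_t-x_{t-1})$ and $y=x_t$;
>    - repeat $r_0$ times: $y\leftarrow\mathrm{RPP}\big(y,\,\nabla F(y),\,\psi+\frac\Lambda2\|\cdot-c_t\|^2,\,\Lambda\big)$;
>    - set $x_{t+1}=y$.

In the strongly convex case we take $\psi=\psi_0$. In the general convex case, let $D$ be the diameter of $\mathbb X$. We obtain $x_0$ by one exact proximal gradient step with stepsize $1/L$, and take $\psi=\psi_0+\frac\mu2\|\cdot-x_0\|^2$ with $\mu=\epsilon/D^2$.

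### 2.3 Strongly Convex Functions without Full Passes

When $N$ is too large for a full pass, we use fresh mini-batches $S_t$ and iterate

$$x_{t+1}=\mathrm{RPP}\big(x_t,\nabla F_{S_t}(x_t),\psi_0,\mu\big).\tag{4}$$

## 3 Theoretical Results

The following assumptions hold throughout.

**Assumption 1.** The set $\mathbb X$ is closed and convex, and $R$ is convex. The function $\psi_0$ is proper and closed, and its defining minimum is attained when finite.

**Assumption 2.** Every $F_S$ is convex on $\mathbb X$. In particular, $F$ is convex.

**Assumption 3.** Each $g_j$ is $C^1$ near $\mathbb X$. There are $C_G,L_G,\sigma>0$ such that, for all $j,j'$ and all $x,y\in\mathbb X$,

$$\|\partial g_j(x)\|\le C_G,\qquad\|\partial g_j(x)-\partial g_j(y)\|\le L_G\|x-y\|,\qquad\|g_j(x)-g_{j'}(x)\|\le\sigma .$$

**Assumption 4.** Each $f_i$ is $C^4$ near the convex hull of $\bigcup_jg_j(\mathbb X)$. On this hull, $\|\nabla^kf_i\|\le M_k$ for $k=1,\dots,4$, with $M_1>0$.

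Let $L=C_0L_0$, where $C_0$ is the universal constant of Lemma 1 and

$$L_0=C_G^2(M_2+\sigma M_3+\sigma^2M_4)+L_G(M_1+\sigma M_2+\sigma^2M_3).$$

The usual smoothness constant is $C_G^2M_2+L_GM_1$. It has the same order as $L$ whenever $\sigma M_{k+1}=O(M_k)$ for $k\le3$. For affine inner maps and quadratic outer functions on a bounded domain, one can take $L=O(C_G^2M_2)$.

Our first result concerns the error

$$e_S(x,y)=\nabla F_S(x)-\nabla F_S(y)-\nabla F(x)+\nabla F(y).$$

**Theorem 1.** *There is a universal constant $C_1$ with the following property. Let $\psi$ be proper, closed and convex, with $\operatorname{dom}\psi\subseteq\mathbb X$. Suppose $F+\psi$ is $\lambda$-strongly convex, with minimizer $x^*$ and gap $Q$. Let $\tau\in(0,1]$, and let the batch size $b\ge2$ be a power of two satisfying*

$$b\ge C_1\tau^{-2}(1+L/\lambda)\log^8b .$$

*Then, for all $x,y\in\operatorname{dom}\psi$,*

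$$\mathbf E\sup_{z}\Big\{|\langle e_S(x,y),z-x^*\rangle|-\tau Q(z)\Big\}\le\tau\big(Q(x)+Q(y)\big).\tag{5}$$

The norm of $e_S(x,y)$ can be of order $L\|x-y\|/\sqrt b$, so the Cauchy–Schwarz inequality gives (5) only for $b\gtrsim(L/\lambda)^2$. Theorem 1 says that the error is large only in directions in which the sublevel sets are thin.

**Theorem 2.** *Suppose $P_0$ is $\mu$-strongly convex, and let $\kappa=1+L/\mu$. If $x_0$ has gap at most $\epsilon_0$ and $\epsilon\le\epsilon_0$, then Algorithm 2 reaches expected gap $\epsilon$ within*

$$O\Big(\big(N+\sqrt{N\kappa}\,\log^4N\,\log(2\kappa)\big)\log\frac{2\epsilon_0}\epsilon\Big)\quad\text{queries.}$$

**Theorem 3.** *Suppose $\mathbb X$ has diameter $D$ and $\epsilon\le LD^2$. The method of Section 2.2 reaches expected gap $\epsilon$ within*

$$O\Big(N\log\frac{2LD^2}\epsilon+\sqrt{\frac{NLD^2}\epsilon}\,\log^4N\,\log^2\frac{2LD^2}\epsilon\Big)\quad\text{queries.}$$

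**Theorem 4.** *In the setting of Theorem 2, suppose $\mathbf E\|\nabla F_S(x^*)-\nabla F(x^*)\|^2\le\sigma_*^2/|S|$ for all batch sizes. With suitable batch sizes, iteration (4) reaches expected gap $\epsilon$ within*

$$O\Big(\kappa\log^8(2\kappa)\log\frac{2\epsilon_0}\epsilon+\frac{\sigma_*^2}{\mu\epsilon}\Big)\quad\text{queries.}$$

*One can always take $\sigma_*\le C_G(2M_1+\sigma M_2)$.*

**Optimality.** Take $r=1$, $n\le m$ and $f_i(y)=y$. Our class then contains averages of $m$ convex $L_G$-smooth functions, and $L=C_0L_G$. Woodworth and Srebro [13, Theorems 7 and 8] proved the following lower bounds for such averages. They hold for $m\ge2$, in sufficiently high dimension, and for all randomized algorithms.

- On a ball of diameter $D$, one needs $\Omega\big(m+\sqrt{mL_GD^2/\epsilon}\big)$ queries.
- Under $\mu$-strong convexity, put $\kappa'=L_G/\mu$. If $\kappa'>161m$ and $\epsilon_0>60\epsilon\sqrt{\kappa'/m}$, one needs $\Omega\big(m+\sqrt{m\kappa'}\log(\frac{\epsilon_0}\epsilon\sqrt{m/\kappa'})\big)$ queries.

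Theorems 2 and 3 match these bounds up to logarithmic factors.

**Both additional assumptions are needed in Theorem 1.** Let $\lambda\le1$, $\mathbb X=[-\lambda,\lambda]$, $g_\pm(x)=(x,\pm1)$ and $f(x,t)=x^2\chi(t)/2$. Consider two choices of $\chi$, each of which gives $F(x)=\lambda x^2/2$.

- For $\chi(t)=t+\lambda$, all of $M_1,\dots,M_4$ are $O(1)$, but Assumption 2 fails when $\lambda<1$.
- For $\chi(t)=t+\sqrt{t^2+\lambda^2}$, Assumption 2 holds and $M_1,M_2,M_3$ are $O(1)$, but $M_4\ge1/\lambda$.

Let $t_S$ be the mean of the $b$ sampled signs. In both cases $\mathbf E|e_S(\lambda,0)|\ge\lambda(\mathbf E|t_S|-\lambda)$, and $\mathbf E|t_S|$ has order $b^{-1/2}$. Taking $z=\lambda$ shows that (5) forces $b=\Omega(\lambda^{-2})$. These examples concern the inequality and are not lower bounds for optimization.

## 4 Conclusion

For mini-batch convex problems with smooth outer functions, the inner average costs at most logarithmic factors in query complexity. The method needs only gradients of mini-batch objectives and the subproblems (2). Its constants are large, and we make no claim about practical speed. We leave open whether the logarithms can be removed and whether a single-loop method attains the same bounds.

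## References

[1] Y. Yu and L. Huang. Fast stochastic variance reduced ADMM for stochastic composition optimization. arXiv:1705.04138, 2017.

[2] M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.

[3] X. Lian, M. Wang and J. Liu. Finite-sum composition optimization via variance reduced gradient descent. *AISTATS*, 2017.

[4] Z. Huo, B. Gu, J. Liu and H. Huang. Accelerated method for stochastic composition optimization with nonsmooth regularization. *AAAI*, 2018.

[5] T. Lin, C. Fan, M. Wang and M. I. Jordan. Improved sample complexity for stochastic compositional variance reduced gradient. arXiv:1806.00458.

[6] Y. Xu and Y. Xu. Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217.

[7] J. Zhang and L. Xiao. A stochastic composite gradient method with incremental variance reduction. *NeurIPS*, 2019.

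[8] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[9] R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

[10] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[11] Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

[12] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[14] P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.

[15] A. M. Devraj and J. Chen. Stochastic variance reduced primal dual algorithms for empirical composition optimization. *NeurIPS*, 2019.

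[16] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

[17] M. Yang, X. Wei, T. Yang and Y. Ying. Stability and generalization of stochastic compositional gradient descent algorithms. arXiv:2307.03357.

[18] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[19] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[20] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[21] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[22] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

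[23] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

## 5 Appendix

We first separate the part of $F_S$ that is linear in the data. Write $f=\frac1n\sum_if_i$ and $g=\frac1m\sum_jg_j$. For $\xi=(i,j)$ and $S=(\xi_1,\dots,\xi_b)$, define

$$\phi_\xi(x)=f_i(g(x))-F(x)+\langle\nabla f(g(x)),g_j(x)-g(x)\rangle,\qquad H_S=F_S-F-\frac1b\sum_{k=1}^b\phi_{\xi_k}.$$

Then $\mathbf E\phi_\xi=0$. We abbreviate $\phi_{\xi_k}$ to $\phi_k$. For a function $Y$ of the sample, $\Delta_kY$ is $Y$ minus its value after $\xi_k$ is replaced by an independent copy.

**Lemma 1.** *If $C_0$ is a large enough universal constant, then $F$ and all $\phi_\xi$ are $L$-smooth. Moreover, for every outcome of the samples:*

1. *$\mathbf EH_S$ is $L/b$-smooth;*
2. *$\mathbf E[H_S\mid\xi_1]-\mathbf EH_S$ is $L/b^{3/2}$-smooth;*
3. *$\Delta_1\Delta_2H_S$ is $L/b^2$-smooth, if $b\ge2$.*

*Proof.* For a pair $\pi=(w,p)$ of probability vectors, let $F_\pi=\sum_iw_if_i(\sum_jp_jg_j)$. Fix $x\ne y$ in $\mathbb X$ and a unit vector $d$. Put

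$$\Psi(\pi)=\frac{\langle d,\nabla F_\pi(x)-\nabla F_\pi(y)\rangle}{\|x-y\|},$$

$$Y_j=\Big(\frac{g_j(x)}\sigma,\ \frac{g_j(y)}\sigma,\ \frac{g_j(x)-g_j(y)}{C_G\|x-y\|},\ \frac{\partial g_j(x)d}{C_G},\ \frac{(\partial g_j(x)-\partial g_j(y))d}{L_G\|x-y\|}\Big).$$

The convex hull of the $Y_j$ has diameter at most $4$, and on it the last three blocks have norm at most $1$. With $Y_p=\sum_jp_jY_j$, the chain rule gives $\Psi(\pi)=\sum_iw_i\Psi_i(Y_p)$, where

$$\Psi_i(Y)=C_G^2\int_0^1\nabla^2f_i\big(\sigma(tY^1+(1-t)Y^2)\big)[Y^3,Y^4]\,dt+L_G\langle\nabla f_i(\sigma Y^2),Y^5\rangle .$$

On this hull, $\Psi_i$ and its first two derivatives are bounded by $CL_0$. Hence $|\Psi|$, $|\Psi'[\zeta]|$ and $|\Psi''[\zeta,\zeta']|$ are at most $CL_0$ whenever $\zeta,\zeta'$ are differences of probability pairs.

Let $\bar\pi$ be the uniform pair, and let $\zeta_\xi$ be the pair concentrated at $\xi$ minus $\bar\pi$. The difference quotients of $F$ and $\phi_\xi$ are $\Psi(\bar\pi)$ and $\Psi'(\bar\pi)[\zeta_\xi]$. This proves that they are $L$-smooth. The bound on $\Psi''$ proves item 3.

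Set $\pi_k=\bar\pi+\frac1b\sum_{l\le k}\zeta_{\xi_l}$. These are probability pairs, and $F_{\pi_b}=F_S$. Taylor's formula gives

$$\Psi(\pi_k)=\Psi(\pi_{k-1})+\tfrac1b\Psi'(\pi_{k-1})[\zeta_{\xi_k}]+O(L_0/b^2).\tag{6}$$

The middle term has mean zero. Summing over $k$ proves item 1.

For item 2, write $\pi_{b-1}=(w,p)$ and $\bar\Psi=\frac1n\sum_i\Psi_i$, and let $\bar Y$ be the mean of the $Y_j$. The vector $w$ is independent of $p$ and has uniform mean. Therefore

$$\mathbf E\,\Psi'(\pi_{b-1})[\zeta_{(i,j)}]=\mathbf E\big[\Psi_i(Y_p)-\bar\Psi(Y_p)+\langle\nabla\bar\Psi(Y_p),Y_j-\bar Y\rangle\big].$$

The expression in brackets is $CL_0$-Lipschitz in $Y_p$, and $\mathbf E\|Y_p-\bar Y\|\le4/\sqrt b$. So the expectation is within $CL_0/\sqrt b$ of $\Psi'(\bar\pi)[\zeta_{(i,j)}]$. Conditioning (6) with $k=b$ on $\xi_b$, and using symmetry, proves item 2. ∎

A *statistic of order $b$* is an $\mathbb X$-valued symmetric function $z$ of $\xi_1,\dots,\xi_b$. Define

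$$z_k=\mathbf E[z\mid\xi_1,\dots,\xi_k],\qquad V(z)=\mathbf E\|z-z_0\|^2,\qquad J(z)=\mathbf EF(z)-F(z_0).$$

Each $z_k$ is a statistic of order $k$, with $V(z_k)\le V(z)$ and $J(z_k)\le J(z)$.

**Lemma 2.** *Let $S=(\xi_1,\dots,\xi_k)$ with $k\ge2$.*

*(a) For $x,y\in\mathbb X$, $\ \mathbf E\|\nabla H_S(x)-\nabla H_S(y)\|^2\le3(L/k)^2\|x-y\|^2$.*

*(b) If $z$ has order $h\ge2k$, then $|\mathbf E\,\mathcal D_{H_S}(z_k,z_0)|\le2LV(z)/k$.*

*Proof.* The Hoeffding decomposition writes a vector function $Y$ of the sample as an orthogonal sum $\sum_IY_I$. The term $Y_I$ depends only on $(\xi_l)_{l\in I}$ and has mean zero in each of these variables. It follows that

$$\mathbf E\|\Delta_1Y\|^2=2\sum_{I\ni1}\mathbf E\|Y_I\|^2,\qquad\mathbf E\|\Delta_1\Delta_2Y\|^2=4\sum_{I\supseteq\{1,2\}}\mathbf E\|Y_I\|^2 .$$

(a) For $Y=\nabla H_S(x)-\nabla H_S(y)$, this gives

$$\mathbf E\|Y\|^2\le\|\mathbf EY\|^2+k\,\mathbf E\|Y_{\{1\}}\|^2+\tfrac14\tbinom k2\mathbf E\|\Delta_1\Delta_2Y\|^2 .$$

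The three items of Lemma 1 bound the three terms.

(b) Write $V=V(z)$ and $v_d=\mathbf E\|z_I\|^2$ for $|I|=d$. Then $V=\sum_{d\ge1}\binom hdv_d$ and $z_k=\sum_{I\subseteq\{1,\dots,k\}}z_I$. Since $\binom kd\le2^{-d}\binom hd$,

$$\mathbf E\|\Delta_1z_k\|^2=\frac2k\sum_dd\tbinom kdv_d\le\frac Vk,\qquad\mathbf E\|\Delta_1\Delta_2z_k\|^2=\frac4{k(k-1)}\sum_dd(d-1)\tbinom kdv_d\le\frac{6V}{k^2}.\tag{7}$$

Let $u_l=\mathbf E\,\mathcal D_{H_S}(z_k(S'),z_0)$, where $S'$ shares $l$ positions with $S$ and is otherwise independent of it. By symmetry, the choice of positions does not matter. We must bound $u_k$. Item 1 of Lemma 1 gives $|u_0|\le LV/(2k)$.

Next, $u_1-u_0=\mathbf E\,\mathcal D_W(z_k,z_0)$, where $W=\mathbf E[H_S\mid\xi_1]-\mathbf EH_S$. This expectation becomes zero if $\xi_1$ is resampled inside $z_k$ only. For a $\beta$-smooth function $W$,

$$|\mathcal D_W(v,z_0)-\mathcal D_W(v',z_0)|\le\tfrac\beta2\big(\|v-z_0\|+\|v'-z_0\|\big)\|v-v'\| .$$

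Item 2 of Lemma 1 and (7) therefore give $|u_1-u_0|\le LV/k^2$.

Finally, let $S$ and $S'$ share positions $1$, $2$ and $l$ other positions. Use the same independent copies of $\xi_1,\xi_2$ in both samples. Let $z^{00},z^{01},z^{10},z^{11}$ be the four resulting values of $z_k(S')$, and let $U=\mathcal D_{\Delta_1\Delta_2H_S}(\cdot,z_0)$. Expanding the sixteen terms shows that

$$u_{l+2}-2u_{l+1}+u_l=\tfrac14\mathbf E\big[U(z^{00})-U(z^{01})-U(z^{10})+U(z^{11})\big].$$

With $p_t=tz^{00}+(1-t)z^{01}$ and $p'_t=tz^{10}+(1-t)z^{11}$, the bracket equals

$$\int_0^1\Big(\langle\nabla U(p_t),z^{00}-z^{01}-z^{10}+z^{11}\rangle+\langle\nabla U(p_t)-\nabla U(p'_t),z^{10}-z^{11}\rangle\Big)dt .$$

The function $U$ is $L/k^2$-smooth, and $\nabla U(z_0)=0$. By (7), the second difference is at most $\frac14(\sqrt6+1)LV/k^3\le LV/k^3$ in absolute value. Hence

$$|u_k|\le\frac{LV}{2k}+k\cdot\frac{LV}{k^2}+\frac{k^2}2\cdot\frac{LV}{k^3}=\frac{2LV}k.\qquad∎$$

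### 5.1 Proof of Theorem 1

For a statistic $z$ of order $b$ and a fixed point $u\in\mathbb X$, define

$$\Gamma(u;z)=\sum_{k=1}^b\mathbf E\langle\nabla\phi_k(u),z\rangle,\qquad\Theta(z)=\sum_{k=1}^b\mathbf E\phi_k(z_k),$$

$$G(z)=\Theta(z)-\Gamma(z_0;z)=\sum_{k=1}^b\mathbf E\,\mathcal D_{\phi_k}(z_k,z_0).$$

The main part of $\mathbf E\langle e_S(x,y),z\rangle$ is $(\Gamma(x;z)-\Gamma(y;z))/b$. We will show that both values of $\Gamma$ are close to $\Theta(z)$. Convexity of the mini-batches lets us move the base point of $\Gamma$, at a cost involving $G$ for smaller batches. An induction on the batch size then controls $G$.

Fix an integer $\ell\ge1$. Below, $h$ and $b$ are powers of two not exceeding $2^\ell$. For $a,\beta\ge1$, let $\mathsf H(h;a,\beta)$ be the statement that

$$|G(z)|\le a\,kJ(z)+\beta LV(z)$$

for every statistic $z$ whose order $k$ is a power of two with $k\le h$.

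**Lemma 3.** *Assume $\mathsf H(h;a,\beta)$ with $h\ge4$. If $z$ has order $h$, $u\in\mathbb X$ and $\eta\in(0,1]$, then*

$$\Gamma(u;z)-\Gamma(z_0;z)\le\frac{h\mathcal D_F(z_0,u)+6L\|u-z_0\|^2}\eta+4ahJ(z)+20\eta\beta LV(z).$$

*Proof.* First let $\eta=1$, and write $J=J(z)$ and $V=V(z)$. Take $h/4<k\le h/2$ and $S=(\xi_1,\dots,\xi_k)$. Assumption 2 gives $\mathcal D_{F_S}(z_k,u)\ge0$. By the three-point identity, this means

$$\langle\nabla F_S(u)-\nabla F_S(z_0),z_k-z_0\rangle\le\mathcal D_{F_S}(z_0,u)+\mathcal D_{F_S}(z_k,z_0).$$

Substitute $F_S=F+\frac1k\sum_{l\le k}\phi_l+H_S$ and take expectations. For $l\le k$, symmetry gives

$$\mathbf E\langle\nabla\phi_l(u),z_k\rangle=\frac{\Gamma(u;z)}h,\qquad\mathbf E\,\mathcal D_{\phi_l}(z_k,z_0)=\mathbf E\,\mathcal D_{\phi_k}(z_k,z_0)=:\gamma_k .$$

By Lemmas 1 and 2, the terms containing $H_S$ contribute at most

$$\frac Lk\Big(\tfrac12\|u-z_0\|^2+2V+\sqrt{3V}\,\|u-z_0\|\Big)\le\frac Lh\big(6\|u-z_0\|^2+12V\big).$$

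Therefore

$$\Gamma(u;z)-\Gamma(z_0;z)\le h\mathcal D_F(z_0,u)+6L\|u-z_0\|^2+hJ+12LV+h\gamma_k .$$

The average of $h\gamma_k$ over the allowed $k$ is $4(G(z_{h/2})-G(z_{h/4}))\le3ahJ+8\beta LV$. This proves the case $\eta=1$.

For general $\eta$, apply that case to $z_0+\eta(z-z_0)$. This multiplies $\Gamma$ by $\eta$ and $V$ by $\eta^2$, and replaces $J$ by at most $\eta J$. Then divide by $\eta$. ∎

Now let $z$ have order $b=Kh$, and let $y\in\mathbb X$. For $s\in[0,1]$, define

$$z^s=y+s(z-y),\qquad\rho^2=\mathbf E\|z-y\|^2,\qquad\mathcal J(s)=F(y)+\mathbf EF(z^s)-2F(z_0^{s/2}),$$

$$X(s)=\sum_{i=0}^{K-1}\ \sum_{ih<k\le(i+1)h}\mathbf E\langle\nabla\phi_k(z^s_{ih}),z\rangle .$$

Note that $X(0)=\Gamma(y;z)$. Also,

$$J(z^t)\le\mathcal J(s)\qquad\text{for }0\le t\le s.\tag{8}$$

Indeed, $\tilde F=\mathcal D_F(\cdot,z_0^{s/2})$ is convex and nonnegative, so $J(z^t)\le\mathbf E\tilde F(z^t)\le\tilde F(y)+\mathbf E\tilde F(z^s)=\mathcal J(s)$.

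**Lemma 4.** *Assume $\mathsf H(h;a,\beta)$ with $h\ge4$. For $s,t\in[0,1]$, $\eta\in(0,1]$ and every integer $\nu\ge1$:*

*(a)* $\ |X(s)-X(t)|\le|s-t|\sqrt b\,L\rho^2$.

*(b)* $\ |\Theta(z^s)-sX(s)|\le ahJ(z^s)+\beta Ls^2\rho^2$.

*(c)* $\ s|X(s)-X(s/2)|\le\Big(\dfrac{2K}{\eta\nu}+8\nu\ell a\Big)h\mathcal J(s)+\Big(\dfrac{3K}{\eta\nu}+20\nu\ell\eta\beta+1\Big)Ls^2\rho^2$.

*Proof.* (a) In the $k$th term of $X$ we may replace $z$ by $z_k-z_{k-1}$. Use the $L$-smoothness of $\phi_k$, the bound $\mathbf E\|z_{ih}-y\|^2\le\rho^2$, and

$$\sum_k\big(\mathbf E\|z_k-z_{k-1}\|^2\big)^{1/2}\le\sqrt{bV(z)}\le\sqrt b\,\rho .$$

(b) Condition on $\xi_1,\dots,\xi_{ih}$. Then $z^s_{(i+1)h}$ is a statistic of order $h$ in the next $h$ samples, with mean $z^s_{ih}$. Call it $z^{s,i}$, and compute $\Gamma,\Theta,G,J,V$ for it conditionally. We have

$$\sum_i\mathbf E\,\Gamma(z^s_{ih};z^{t,i})=tX(s),\qquad\sum_i\mathbf E\,\Theta(z^{s,i})=\Theta(z^s),$$

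$$\sum_i\mathbf EJ(z^{s,i})=J(z^s),\qquad\sum_i\mathbf EV(z^{s,i})=V(z^s)\le s^2\rho^2 .$$

Thus $\Theta(z^s)-sX(s)=\sum_i\mathbf E\,G(z^{s,i})$, and (b) follows from $\mathsf H(h;a,\beta)$.

(c) Replacing $z$ by $z^s$ replaces $X(t)$ by $sX(st)$, so we may assume $s=1$. Write $\mathcal J=\mathcal J(1)$. The functions $\varphi_i(t)=\mathbf EF(z^t_{ih})$ are convex, and

$$\mathbf E\,\mathcal D_F(z^t_{ih},z^{t'}_{ih})\le(t-t')\big(\varphi_i'(t)-\varphi_i'(t')\big).$$

For $t,t'\in[\frac12,1]$, apply Lemma 3 conditionally to $z^{t,i}$ with $u=z^{t'}_{ih}$. Sum over $i$, divide by $t$, and use (8). Doing the same with $t$ and $t'$ exchanged gives

$$|X(t)-X(t')|\le\frac{2h}\eta\sum_i(t-t')\big(\varphi'_i(t)-\varphi'_i(t')\big)+\frac{12K}\eta(t-t')^2L\rho^2+8ah\mathcal J+20\eta\beta L\rho^2.\tag{9}$$

Use the grid $t_j=1-\frac12(1+1/\nu)^{-j}$ for $0\le j\le\nu\ell$. It satisfies $t_{j+1}-t_j=(1-t_{j+1})/\nu$. Hence $\sum_j(t_{j+1}-t_j)^2\le1/(4\nu)$, and

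$$\begin{aligned}\nu\sum_j(t_{j+1}-t_j)\big(\varphi_i'(t_{j+1})-\varphi_i'(t_j)\big)&\le\int_{1/2}^1(1-t)\,d\varphi_i'(t)=\varphi_i(1)-\varphi_i(\tfrac12)-\tfrac12\varphi_i'(\tfrac12)\\&\le\varphi_i(1)-2\varphi_i(\tfrac12)+\varphi_i(0)\le\mathcal J .\end{aligned}$$

The last step is Jensen's inequality. Now sum (9) over consecutive grid points. The remaining interval $[t_{\nu\ell},1]$ has length at most $2^{-\ell}\le1/b$, so by (a) it contributes at most $L\rho^2$. ∎

**Lemma 5.** *$\mathsf H(2^\ell;a,\beta)$ holds with $a=160\ell^3$ and some $\beta\le C\ell^5$.*

*Proof.* Let $K$ be the power of two in $[18\ell^2,36\ell^2)$, and let $\eta=1/(40\ell^2)$. Then $a=4\ell/\eta$. For orders $b\le2K$, smoothness gives $|G(z)|\le bLV(z)/2$, so the statement holds with $\beta=K$.

Now let $4K\le b\le2^\ell$, assume $\mathsf H(b/2;a,\beta)$, and let $z$ have order $b$. Apply Lemma 4 with $h=b/K$, $y=z_0$ and $\nu=1$. In this case

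$$\rho^2=V(z),\qquad\mathcal J(s)=J(z^s)\le sJ(z),\qquad G(z)=\Theta(z)-X(0).$$

Use (b) at $s=1$, then (c) at $s=1,\frac12,\dots,2^{1-\ell}$, and finally (a) on $[0,2^{-\ell}]$. This yields

$$|G(z)|\le\Big(a+8\ell^2a+\frac{2\ell K}\eta\Big)hJ(z)+\Big(\beta+40\ell\eta\beta+\frac{6K}\eta+3\Big)LV(z).$$

The first bracket is at most $9\ell^2a+aK/2\le aK$. The second is at most $\beta'=(1+1/\ell)\beta+7K/\eta$. Hence $\mathsf H(b;a,\beta')$ holds. After at most $\ell$ such steps, the second parameter is at most $3(K+7\ell K/\eta)\le C\ell^5$. ∎

*Proof of Theorem 1.* Let $b=2^\ell$ and $e=e_S(x,y)$. Let $\bar\kappa$ be the smallest power of four with $\bar\kappa\ge\max\{4,L/\lambda\}$. Then $\bar\kappa\le4(1+L/\lambda)$, and taking $C_1\ge4$ ensures $b\ge\bar\kappa\ell^8$.

Fix a sign, and let $z$ maximize $\pm\langle e,z-x^*\rangle-\tau Q(z)$. The maximizer is unique and depends only on $e$. It is therefore a statistic of order $b$. Put

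$$\mathcal E=Q(x)+Q(y)+\mathbf EQ(z).$$

Strong convexity gives $\rho^2\le4\mathcal E/\lambda$. Since $\psi$ is convex, replacing $F$ by $F+\psi$ can only increase $\mathcal J(s)$. Thus $\mathcal J(s)\le Q(y)+\mathbf EQ(z^s)\le2\mathcal E$.

For each $s\in\{1,\frac12,\frac14,\dots\}$ with $s>\bar\kappa^{-1/2}$, apply Lemma 4 with the constants of Lemma 5 and with

$$h=s^2\bar\kappa\ge4,\qquad K=b/h\ge\ell^8,\qquad\eta=1,\qquad\nu=\lceil\sqrt K/\ell^3\rceil .$$

Here $h\mathcal J(s)+Ls^2\rho^2\le6h\mathcal E$. Part (c), part (b) at $s$ and $s/2$, and (8) give

$$\Big|\frac{\Theta(z^s)}s-\frac{\Theta(z^{s/2})}{s/2}\Big|\le\frac{C\ell^3\sqrt K\,h\,\mathcal E}s=C\ell^3\sqrt{b\bar\kappa}\,\mathcal E .$$

At $s=\bar\kappa^{-1/2}$, parts (a) and (b) with $h=4$ give

$$\Big|\frac{\Theta(z^s)}s-\Gamma(y;z)\Big|\le4\sqrt{b\bar\kappa}\,\mathcal E+C\ell^5\sqrt{\bar\kappa}\,\mathcal E\le C\ell\sqrt{b\bar\kappa}\,\mathcal E .$$

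The left-hand sides do not depend on $h$, and there are at most $\ell+1$ of them. Adding them gives

$$|\Theta(z)-\Gamma(y;z)|\le C\ell^4\sqrt{b\bar\kappa}\,\mathcal E .$$

The same bound holds with $x$ in place of $y$. Now

$$\mathbf E\langle e,z-x^*\rangle=\frac{\Gamma(x;z)-\Gamma(y;z)}b+\mathbf E\langle\nabla H_S(x)-\nabla H_S(y),z-x^*\rangle .$$

By Lemma 2(a) and strong convexity, the last term is at most $5\bar\kappa\mathcal E/b$ in absolute value. So, for large enough $C_1$,

$$|\mathbf E\langle e,z-x^*\rangle|\le C\ell^4\sqrt{\bar\kappa/b}\ \mathcal E\le\tfrac\tau2\mathcal E .$$

For each sign, the expected maximum is thus at most $\frac\tau2(Q(x)+Q(y))$. Both maxima are nonnegative, so their sum bounds the supremum in (5). ∎

### 5.2 Proof of Theorem 2

The next lemma is a version of the inexact accelerated proximal point analysis in [8, 9].

**Lemma 6.** *Let $P$ be proper, closed and $\lambda$-strongly convex, with minimizer $x^*$ and gap $Q$. Let $0<\alpha\le\frac12$ and $\Lambda=\lambda/(2\alpha^2)$. For any sequence $x_{-1}=x_0,x_1,\dots$ in $\operatorname{dom}P$, set*

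$$c_t=x_t+(1-\alpha)^2(x_t-x_{t-1}),\qquad\hat x_t=x_{t-1}+\frac{x_t-x_{t-1}}\alpha,\qquad U_t=Q(x_t)+\frac\lambda4\|\hat x_t-x^*\|^2 .$$

*Let $Q_t$ be the gap of $P_t=P+\frac\Lambda2\|\cdot-c_t\|^2$. Then $U_0\le\frac32Q(x_0)$, and*

$$U_{t+1}\le\Big(1-\frac\alpha2\Big)U_t+\frac3\alpha Q_t(x_{t+1}),\qquad Q_t(x_t)\le2U_t,\qquad Q_t(x_0)\le\frac3{\alpha^2}\big(U_t+Q(x_0)\big).$$

*Proof.* Normalize $\min P=0$, so that $Q_t\le P_t$. The bound on $U_0$ follows from strong convexity.

We have $c_t=x_t+\alpha(1-\alpha)(\hat x_t-x_t)$. For $u=(1-\alpha)x_t+\alpha x^*$, this gives

$$u-c_t=\alpha\big(x^*-(1-\alpha)\hat x_t-\alpha x_t\big),\qquad u-x_{t+1}=\alpha(x^*-\hat x_{t+1}).$$

Strong convexity and $\alpha\le\frac12$ imply

$$P_t(u)\le(1-\alpha)U_t+\Big(\frac{\lambda\alpha}4-\frac{\lambda\alpha(1-\alpha)}2\Big)\|x_t-x^*\|^2\le(1-\alpha)U_t .$$

Let $x^+$ minimize $P_t$, and put $\varepsilon=Q_t(x_{t+1})$. Then $\frac\Lambda2\|x_{t+1}-x^+\|^2\le\varepsilon$. By Young's inequality,

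$$\begin{aligned}U_{t+1}&\le P_t(x^+)+\varepsilon+\Big(1+\frac\alpha2\Big)\frac\Lambda2\|u-x^+\|^2+\Big(1+\frac2\alpha\Big)\varepsilon\\&\le\Big(1+\frac\alpha2\Big)P_t(u)+\frac3\alpha\varepsilon .\end{aligned}$$

This proves the recursion. The other two claims follow from $Q_t\le P_t$ and

$$\tfrac\Lambda2\|x_t-c_t\|^2\le\tfrac\lambda4\|\hat x_t-x_t\|^2\le\tfrac\lambda2\|\hat x_t-x^*\|^2+Q(x_t),$$

$$\tfrac\Lambda2\|x_0-c_t\|^2\le\Lambda\|x_0-x_t\|^2+\Lambda\|x_t-c_t\|^2\le2\alpha^{-2}\big(Q(x_0)+U_t\big)+4U_t.\qquad∎$$

**Lemma 7.** *Let $P$, $Q$ and $x^*$ be as above. Suppose $|\langle e,z-x^*\rangle|\le\frac12Q(z)+Z$ for all $z$, and let $\tilde Q$ be the gap of $P+\langle e,\cdot\rangle$. If a random point $x'$ satisfies $\mathbf E\tilde Q(x')\le\theta\tilde Q(x)$, then $\mathbf EQ(x')\le3\theta Q(x)+3Z$.*

*Proof.* We have

$$\tilde Q(x)=\sup_z\{Q(x)-Q(z)+\langle e,x-z\rangle\}\le\tfrac32Q(x)+2Z,$$

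$$\tilde Q(x')\ge Q(x')+\langle e,x'-x^*\rangle\ge\tfrac12Q(x')-Z .$$

Combine the two bounds and use $\theta\le\frac14$. ∎

**Lemma 8.** *Let $\psi$ be as in Theorem 1 and $y\in\operatorname{dom}\psi$. Suppose the target (3) is $\lambda$-strongly convex, with gap $Q$. Then the output $x$ of Algorithm 1 satisfies $\mathbf EQ(x)\le\theta Q(y)$. The call uses $O(\frac L\lambda\log^8(2+\frac L\lambda))$ queries and $O(1+L/\lambda)$ minimizations in Step 1.*

*Proof.* We use induction on the depth of the recursion. Step 1 is an exact proximal gradient step for the target. Hence it gives $Q(x)\le\frac L2\|y-x^*\|^2\le\frac L\lambda Q(y)\le\theta Q(y)$.

Otherwise, use the notation of Lemma 6 and condition on everything before iteration $t$. The target of the recursive call is $P_t+\langle e_S(x_t,y),\cdot\rangle$. Apply Theorem 1 to $P_t$, and let $Z$ be the supremum in (5). By Lemma 6,

$$\mathbf EZ\le\tau\big(Q_t(x_t)+Q_t(y)\big)\le4\tau\alpha^{-2}\big(U_t+Q(y)\big).$$

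The induction hypothesis and Lemma 7, applied conditionally on $S$, give $\mathbf EQ_t(x_{t+1})\le6\theta U_t+3\mathbf EZ$. Since $\theta=\alpha^3$ and $\tau=\alpha^8$,

$$\mathbf EU_{t+1}\le\Big(1-\frac\alpha2+18\alpha^2+36\alpha^5\Big)U_t+36\alpha^5Q(y)\le\Big(1-\frac\alpha4\Big)U_t+36\alpha^5Q(y).$$

As $\alpha T/4=32$, we obtain

$$\mathbf EQ(x_T)\le\big(\tfrac32\exp(-32)+144\alpha^4\big)Q(y)\le\theta Q(y).$$

At depth $d$ there are $2^{16d}$ calls, each with parameter $\lambda_d=2^{17d}\lambda$. Such a call makes queries only if $L/\lambda_d>\theta$. In that case, excluding its descendants, it makes

$$6Tb(\lambda_d)=O\Big(2^{-17d}\,\frac L\lambda\log^8\Big(2+\frac L\lambda\Big)\Big)$$

queries. Summing over $d$ gives the query bound. The last depth satisfies $2^{17d}=O(1+L/\lambda)$, which bounds the number of minimizations. ∎

*Proof of Theorem 2.* Algorithm 2 passes exact gradients to RPP, so each of its calls has target $P_t$. Apply Lemma 6 with $(\lambda,\alpha)=(\mu,\alpha_0)$. By Lemma 8,

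$$\mathbf EQ_t(x_{t+1})\le\theta^{r_0}\,\mathbf EQ_t(x_t)\le\frac{\alpha_0^2}{12}\,\mathbf EU_t .$$

Hence $\mathbf EU_{t+1}\le(1-\alpha_0/4)\mathbf EU_t$, and $O(\alpha_0^{-1}\log(2\epsilon_0/\epsilon))$ outer iterations suffice.

Since $L/\Lambda\le N/\log^8N$, each call costs $O(N)$ queries, including the full gradient. If $\Lambda=2\mu$, then $\alpha_0^{-1}$ and $r_0$ are constants. Otherwise $\alpha_0^{-1}\le\sqrt{2\kappa/N}\log^4N$ and $r_0=O(\log(2\kappa))$. The stated bound covers both cases. ∎

### 5.3 Proof of Theorem 3

The initial proximal gradient step gives $P_0(x_0)-\min P_0\le LD^2/2$. The added term $\frac\mu2\|x-x_0\|^2$ vanishes at $x_0$ and lies in $[0,\epsilon/2]$ on $\mathbb X$. So $x_0$ has gap at most $LD^2/2$ for the regularized problem, and it suffices to solve that problem to accuracy $\epsilon/2$. The proof of Theorem 2 applies to it with $\kappa=1+LD^2/\epsilon$. ∎

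### 5.4 Proof of Theorem 4

Let $Q$ be the gap of $P_0$, and condition on $x_t$. The target of the call in (4) is $P_0+\langle e,\cdot\rangle$, where

$$e=e_{S_t}(x_t,x^*)+e^*,\qquad e^*=\nabla F_{S_t}(x^*)-\nabla F(x^*).$$

Strong convexity gives $|\langle e^*,z-x^*\rangle|\le\frac14Q(z)+2\|e^*\|^2/\mu$.

Let $|S_t|$ be the smallest batch size that is allowed by Theorem 1 with $\lambda=\mu$ and is at least $24\cdot2^t\sigma_*^2/(\mu\epsilon_0)$. Theorem 1 and Lemmas 7 and 8 give

$$\mathbf EQ(x_{t+1})\le(3\theta+3\tau)Q(x_t)+\frac{6\sigma_*^2}{\mu|S_t|}\le\frac14Q(x_t)+\frac142^{-t}\epsilon_0 .$$

By induction, $\mathbf EQ(x_t)\le2^{-t}\epsilon_0$. Iteration $t$ costs $O(\kappa\log^8(2\kappa)+2^t\sigma_*^2/(\mu\epsilon_0))$ queries. Summing over $t<\lceil\log(\epsilon_0/\epsilon)\rceil$ proves the complexity bound.

For the last claim, let $f_S$ and $g_S$ be the mini-batch averages of the outer functions and inner maps. At $x^*$,

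$$\nabla F_S-\nabla F=\partial g_S^{\top}\big(\nabla f_S(g_S)-\nabla f_S(g)\big)+\partial g_S^{\top}\big(\nabla f_S(g)-\nabla f(g)\big)+(\partial g_S-\partial g)^{\top}\nabla f(g).$$

With $b=|S|$, the root-mean-square norms of the three terms are at most $C_GM_2\sigma/\sqrt b$, $C_GM_1/\sqrt b$ and $C_GM_1/\sqrt b$. ∎
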